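# Exact conditions for superlinear convergence of the symmetric rank-one trust region method with modified secant conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The symmetric rank-one (SR1) trust region method, with the classical or a modified secant condition, is known to converge $(n+1)$-step Q-superlinearly to a nondegenerate minimizer when the Hessian is Lipschitz continuous, the approximate Hessians are bounded and the usual denominator test holds at every iteration. We study convergent runs that satisfy this test, and replace boundedness by a weaker condition on the predicted reduction. We prove $n$-step Q-superlinear convergence when the Hessian is merely continuous and the relative size of the secant modification tends to zero at the solution. If a series formed from the corresponding moduli converges, the convergence is one-step Q-superlinear, without any linear independence of the steps. For $n\ge2$ both results are exact in the worst case: whenever the series diverges, some run is not even $(n-1)$-step Q-superlinear. The modulus of the Hessian enters the series with the power 3, 2 or 1, depending on the secant condition.

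*AMS 2020 Mathematics Subject Classification.* 90C30, 90C53.

*Key words and phrases.* Unconstrained optimization, symmetric rank-one method, modified secant conditions, superlinear convergence, trust region method.

## §1. Introduction

This paper concerns the problem

$$\text{minimize}\quad f(x),\qquad x\in\mathbf R^n,\tag{1.1}$$

where $f$ is continuously differentiable. We write $g$ for its gradient and $H$ for its Hessian, where the latter exists. At an iterate $x_k$, a quasi-Newton trust region method obtains a trial step $s_k$ from a quadratic model with a symmetric matrix $B_k$. Put $g_k=g(x_k)$ and $y_k=g(x_k+s_k)-g_k$. The modified SR1 update, called MSR1, is

$$B_{k+1}=B_k+\frac{\widehat r_k\widehat r_k^T}{\widehat r_k^Ts_k},\qquad \widehat r_k=z_k-B_ks_k,\qquad z_k=y_k+q_k,\tag{1.2}$$

with $B_{k+1}=B_k$ if $\widehat r_k=0$. It enforces $B_{k+1}s_k=z_k$, and $q_k=0$ gives the classical SR1 update. Convergence to $x_*$ is *$m$-step Q-superlinear* if $\|x_{k+m}-x_*\|/\|x_k-x_*\|\to0$, and *Q-superlinear* if this holds with $m=1$.

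Conn et al. [4] proved that SR1 matrices converge to the Hessian when the steps are uniformly linearly independent. Without that hypothesis, Khalfan et al. [7] obtained $(n+1)$-step Q-superlinear convergence of a line search method with bounded positive definite matrices. Byrd et al. [2] proved the same rate for a trust region method with bounded matrices, and Huang et al. [5] extended it to manifolds. Narushima [10, Theorem 4.2] extended it to (1.2), and obtained the one-step rate by assuming uniform linear independence. These analyses use a Lipschitz continuous Hessian and a lower bound on the denominator in (1.2).

Other superlinear convergence results concern different updates. Spellucci [11] and Ye et al. [13] analyzed altered SR1 updates that preserve positive definiteness. For a method with BFGS corrections, An [1] recently used the potential of Byrd and Nocedal [3] to show that a square-Dini condition on the Hessian is sufficient. That potential is unavailable for (1.2), whose matrices may be indefinite.

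We determine exactly how many steps the trust region method of [2, 10] needs for superlinear convergence in the worst case. We consider runs that converge to a nondegenerate minimizer, satisfy the denominator bound, and satisfy a condition on the predicted reduction. The last condition holds if the matrices are bounded, and also if the subproblems are solved exactly. Let $\omega$ be a modulus of continuity of the Hessian at $x_*$, and let a modulus $\chi$ bound $\|q_k\|/\|s_k\|$ in terms of the distance to $x_*$. We prove the following.

1. The convergence is $n$-step Q-superlinear for all $\omega$ and $\chi$.
2. It is Q-superlinear if $\sum_k\{\omega(k^{-k})^3+\chi(k^{-k})\}<\infty$.
3. If this series diverges and $n\ge2$, some such run is not $(n-1)$-step Q-superlinear.

Thus the worst-case number of steps is either $1$ or $n$. In [2, 10] the moduli are linear, so the convergence there is in fact Q-superlinear. We also find the exact conditions for the secant modifications of Zhang et al. [14, 15] and Wei et al. [12], which turn out to require more smoothness than the classical secant condition.

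Section 2 describes the secant conditions. Section 3 estimates the residuals of MSR1, and Section 4 derives the rates of the trust region method. Section 5 constructs the examples that prove exactness.

Throughout, $\|\cdot\|$ is the Euclidean norm or the spectral norm. A *modulus* is a nondecreasing function $[0,\infty)\to[0,\infty)$ with limit $0$ at $0$. The letters $c$ and $C$ denote positive constants that are independent of the iteration and may change from line to line.

## §2. Modified secant conditions

We begin with the smoothness of $f$ and the size of $q_k$. Put

$$\varepsilon_k=\max\{\|x_k-x_*\|,\ \|x_k+s_k-x_*\|\}.$$

**Assumption.**

**A1.** We have $g(x_*)=0$. There are a symmetric positive definite matrix $H_*$ and a modulus $\omega$ such that, for all $x,x'$ near $x_*$,

$$\|g(x)-g(x')-H_*(x-x')\|\le\omega\big(\max\{\|x-x_*\|,\|x'-x_*\|\}\big)\|x-x'\|.$$

**A2.** There are a constant $\tau\ge0$, a modulus $\chi$ and scalars $\nu_k$ such that, whenever $\varepsilon_k$ is sufficiently small,

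$$|\nu_k|\le\tau\omega(\varepsilon_k),\qquad \|q_k-\nu_ky_k\|\le\chi(\varepsilon_k)\|s_k\|.$$

Assumption A1 holds at every stationary point of a $C^2$ function at which the Hessian is positive definite, with $\omega(t)=\max_{\|x-x_*\|\le t}\|H(x)-H(x_*)\|$. The setting of [10] corresponds to $\tau=0$ and linear $\omega$ and $\chi$. The parameter $\tau$ allows a finer treatment of modifications parallel to $y_k$. Define

$$p=\begin{cases}3&\text{if }\tau=0,\\2&\text{if }\tau>0,\end{cases}\qquad \varphi(t)=\omega(t)^p+\chi(t).$$

The rate of convergence will be decided by the condition

$$\sum_{k=1}^\infty\varphi(k^{-k})<\infty.\tag{2.1}$$

The modifications of Zhang et al. [14, 15] and Wei et al. [12] are, with $\vartheta=3$ and $\vartheta=1$ respectively,

$$q_k=\frac{\vartheta\eta_k}{s_k^Tu_k}u_k,\qquad \eta_k=2\big(f(x_k)-f(x_k+s_k)\big)+\big(g_k+g(x_k+s_k)\big)^Ts_k,\tag{2.2}$$

where $s_k^Tu_k\ne0$. Li and Fukushima [8] take $q_k$ to be a multiple of $s_k$. We distinguish three rules.

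- **(R1)** Formula (2.2), with any $u_k$ such that $|s_k^Tu_k|\ge\gamma\|s_k\|\|u_k\|>0$ for some constant $\gamma>0$.
- **(R2)** Formula (2.2), with $u_k=y_k$.
- **(R3)** $q_k=\mu_ks_k$, with $0\le\mu_k\le C\|g_k\|$. This includes the classical secant condition.

**Lemma 2.1.** *Suppose that Assumption A1 holds, and let $\pi\in\{1,2,3\}$. Then rule (R$\pi$) satisfies Assumption A2, with $\tau$ and $\chi$ for which (2.1) is equivalent to*

$$\sum_{k=1}^\infty\omega(k^{-k})^\pi<\infty.\tag{2.3}$$

*Proof.* For small $\varepsilon_k$, integration of A1 gives

$$\big|f(x_k+s_k)-f(x_k)-g_k^Ts_k-\tfrac12s_k^TH_*s_k\big|\le\tfrac12\omega(\varepsilon_k)\|s_k\|^2.\tag{2.4}$$

Together with $\|y_k-H_*s_k\|\le\omega(\varepsilon_k)\|s_k\|$, this yields $|\eta_k|\le2\omega(\varepsilon_k)\|s_k\|^2$. For (R1) we may therefore take $\tau=0$ and $\chi=6\omega/\gamma$. For (R2) we have $s_k^Ty_k\ge c\|s_k\|^2$, so we may take $\nu_k=\vartheta\eta_k/s_k^Ty_k$, a positive $\tau$ and $\chi=0$. For (R3) we have $\|g_k\|\le C\varepsilon_k$, so we may take $\tau=0$ and $\chi(t)=Ct$. □

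In the proofs of Sections 3 and 4 we use the variable $H_*^{1/2}(x-x_*)$, and so assume that

$$x_*=0,\qquad H_*=I.$$

Steps are then multiplied by $H_*^{1/2}$, the vectors $g_k,y_k,q_k$ are multiplied by $H_*^{-1/2}$, and $B_k$ becomes $H_*^{-1/2}B_kH_*^{-1/2}$. Formula (1.2) is unchanged. The moduli become $C\omega(Ct)$ and $C\chi(Ct)$. This does not affect (2.1), since $Ck^{-k}\le(k-1)^{-(k-1)}$ for large $k$. Assumptions A3 and A5 below keep their form, with other constants. The trust region is measured in the original norm, which we then denote by $|\cdot|$.

## §3. Local behavior of MSR1

In this section the points $x_k$ and the steps $s_k\ne0$ are arbitrary, and $B_k$ is generated by (1.2). We use the standard denominator condition.

**Assumption.**

**A3.** There is a constant $c_1\in(0,1]$ such that $|\widehat r_k^Ts_k|\ge c_1\|\widehat r_k\|\|s_k\|$ for all $k$.

Define

$$E_k=B_k-I,\qquad \rho_k=\frac{\|\widehat r_k\|}{\|s_k\|},\qquad \kappa_k=\tau\omega(\varepsilon_k)^2+\chi(\varepsilon_k),\qquad \delta_k=(1+\tau)\omega(\varepsilon_k)+\kappa_k.$$

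If $\varepsilon_k\to0$, then $\delta_k\to0$. Since $E_{k+1}s_k=z_k-s_k=\widehat r_k+E_ks_k$, Assumptions A1 and A2 give, for large $k$,

$$\|E_{k+1}s_k\|=\|\widehat r_k+E_ks_k\|\le\delta_k\|s_k\|,\qquad \|E_ks_k\|\le(\rho_k+\delta_k)\|s_k\|,\tag{3.1}$$

$$\|q_k-\nu_ks_k\|\le\kappa_k\|s_k\|,\qquad \|q_k\|\le\delta_k\|s_k\|,\qquad |\nu_k|\le\delta_k,\qquad \delta_k^p+\kappa_k\le C\varphi(\varepsilon_k).\tag{3.2}$$

Let $\sigma_1(E)\ge\dots\ge\sigma_n(E)$ be the singular values of a matrix $E$, and put $\sigma_{n+1}(E)=0$ and $M=8/c_1^2$. The first lemma is a stable form of the classical fact that, on a quadratic function, a nontrivial SR1 update lowers the rank of the error.

**Lemma 3.1.** *Suppose that Assumptions A1–A3 hold and $\varepsilon_k\to0$. For all large $k$ and $1\le i\le n$, the following hold.*

(a) $\sigma_i(E_{k+1})\le\sigma_i(E_k)+\rho_k/c_1$, *and* $\sigma_n(E_{k+1})\le\delta_k$.

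(b) *If $\rho_k>0$ and $\sigma_{i+1}(E_k)+\delta_k\le c_1\rho_k/2$, then $\sigma_i(E_{k+1})\le M(\sigma_{i+1}(E_k)+\delta_k)$.*

(c) $\sigma_i(E_{k+1})\le M(\sigma_i(E_k)+\delta_k)$.

*Proof.* Part (a) follows from $\|E_{k+1}-E_k\|\le\rho_k/c_1$ and (3.1).

For (b), put $s=s_k/\|s_k\|$, $r=\widehat r_k/\|s_k\|$ and $t=\sigma_{i+1}(E_k)+\delta_k$. Spectral truncation gives a symmetric $E'$ of rank at most $i$ with $\|E_k-E'\|=\sigma_{i+1}(E_k)$. Set $r'=-E's$. Then $\|r-r'\|\le t$ by (3.1), so that $|r'^Ts|\ge c_1\rho_k/2$ and $\|r'\|\le3\rho_k/2$. The matrix

$$E''=E'+\frac{r'r'^T}{r'^Ts}$$

annihilates both $\ker E'$ and the vector $s\notin\ker E'$. Its rank is therefore at most $i-1$. Moreover,

$$\left\|\frac{rr^T}{r^Ts}-\frac{r'r'^T}{r'^Ts}\right\|\le\frac{(\|r\|+\|r'\|)t}{|r'^Ts|}+\frac{\|r\|^2t}{|r^Ts||r'^Ts|}\le\frac{7t}{c_1^2}.$$

Hence $\sigma_i(E_{k+1})\le\|E_{k+1}-E''\|\le Mt$.

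If $\sigma_i(E_k)+\delta_k<c_1\rho_k/2$, then (c) follows from (b). Otherwise it follows from (a). □

The next lemma plays the role of [7, Lemma 3.2] and [2, Lemmas 2.3 and 2.4]. It allows $n-1$ exceptional steps instead of $n$, and needs no bound on $B_k$.

**Lemma 3.2.** *Suppose that Assumptions A1–A3 hold and $\varepsilon_k\to0$. Fix $m\ge1$, and put $\bar\delta_k=\max_{k-1\le j<k+m}\delta_j$. For all large $k$, at most $n-1$ indices $j\in\{k,\dots,k+m-1\}$ satisfy*

$$\rho_j>\frac4{c_1}(2M)^m\bar\delta_k.\tag{3.3}$$

*Proof.* Let $N_j$ be the number of indices in $\{k,\dots,j-1\}$ that satisfy (3.3). We show by induction on $j=k,\dots,k+m$ that

$$N_j\le n-1,\qquad \sigma_{n-N_j}(E_j)\le(2M)^{j-k}\bar\delta_k.$$

For $j=k$ this is Lemma 3.1(a). Suppose that it holds for some $j<k+m$, and put $i=n-N_j$. If (3.3) fails at $j$, Lemma 3.1(c) gives the claim for $j+1$. If (3.3) holds, then

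$$\sigma_i(E_j)+\delta_j\le2(2M)^{j-k}\bar\delta_k<c_1\rho_j/2.$$

Since $\rho_j\le\sigma_1(E_j)+\delta_j$, we must have $i\ge2$. Lemma 3.1(b) with index $i-1$ now gives the claim for $j+1$. □

To obtain one-step convergence, we use the way in which the steps are generated. Consider the following property, for a constant $\rho_*\in(0,1/4]$ and all large $k$:

$$\rho_k\le\rho_*\quad\Longrightarrow\quad x_{k+1}=x_k+s_k\ \text{ and }\ B_ks_k=-g_k.\tag{3.4}$$

It will be verified for the trust region method in Section 4. It ties the direction of an update to the next step, and thereby limits the effect of the update on the large eigenvalues of $E_k$. Put

$$\bar\rho_k=\min\{\rho_k,1\},\qquad \zeta_k=\delta_k^p+\delta_{k+1}^p+\kappa_k,\qquad h(t)=\int_0^t\min\{u,1\}^{p-1}du.$$

The function $h$ is increasing and has Lipschitz constant $1$. It satisfies

$$\tfrac13\,t\min\{t,1\}^{p-1}\le h(t)\le t^p,\qquad h(at)\le a^3h(t)\quad(a\ge1).\tag{3.5}$$

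**Lemma 3.3.** *Suppose that Assumptions A1–A3 and (3.4) hold and $\varepsilon_k\to0$. There is a constant $C_0$ such that, for all large $k$ and all $i$,*

$$h(\sigma_i(E_{k+1}))-h(\sigma_i(E_k))\le C_0\big\{h(\rho_k)+\zeta_k+(\bar\rho_k+\delta_k)\bar\rho_{k+1}^{\,p-1}\big\}.\tag{3.6}$$

*Proof.* By Lemma 3.1(a), the left side is at most $\rho_k/c_1$. In view of (3.5), this proves (3.6) in each of the cases $\rho_k>\rho_*$, $\ \rho_k\le\rho_*<\rho_{k+1}$ and $\rho_k\le\kappa_k$. We may thus assume that $\kappa_k<\rho_k\le\rho_*$ and $\rho_{k+1}\le\rho_*$. Applying (3.4) twice gives

$$\widehat r_k=g_{k+1}+q_k=-B_{k+1}s_{k+1}+q_k.$$

Put $s=s_k/\|s_k\|$, $r=\widehat r_k/\|s_k\|$, $a=-s_{k+1}/\|s_k\|$ and $\theta=\rho_{k+1}+\delta_{k+1}$. By (3.1) and (3.2),

$$r=a+E_{k+1}a+\nu_ks+b,\qquad \|b\|\le\kappa_k,\qquad \|E_{k+1}a\|\le\theta\|a\|.\tag{3.7}$$

For large $k$ we have $\theta\le1/2$, and hence $\|a\|\le4(\rho_k+|\nu_k|)$.

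Let $E(t)=E_k+t\,rr^T/r^Ts$ for $0\le t\le1$. Then $\|E(t)-E_{k+1}\|\le\rho_k/c_1$. By Rellich's theorem [6, Chapter II, §6], a symmetric matrix that depends analytically on a real parameter has an analytic system of eigenvalues and orthonormal eigenvectors. Let $(\lambda(t),v(t))$ be one such pair for $E(t)$, so that $\lambda'=(v^Tr)^2/r^Ts$. From (3.7) and $\lambda v^T=v^TE(t)$, we obtain

$$\begin{aligned}
X:=\min\{|\lambda|,1\}\,|v^Tr|&\le\|E(t)a\|+\|E_{k+1}a\|+|\nu_k|\|E(t)s\|+\kappa_k\\
&\le(2\theta+\rho_k/c_1)\|a\|+|\nu_k|(\delta_k+\rho_k/c_1)+\kappa_k\\
&\le C(\rho_k+|\nu_k|)(\rho_k+\delta_k+\theta)+\kappa_k.
\end{aligned}$$

Also,

$$\left|\frac d{dt}h(|\lambda|)\right|\le\frac{\min\{|\lambda|,1\}^{p-1}(v^Tr)^2}{c_1\rho_k}.$$

If $p=2$, the right side is at most $X/c_1$. If $p=3$, it equals $X^2/(c_1\rho_k)$, and we have $\nu_k=0$ and $\kappa_k^2/\rho_k\le\kappa_k$. In both cases it is at most

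$$C\big\{(\rho_k+\delta_k)(\rho_k+\delta_k+\theta)^{p-1}+\kappa_k\big\}\le C\big\{\rho_k^p+\zeta_k+(\rho_k+\delta_k)\rho_{k+1}^{p-1}\big\}.$$

Integration over $[0,1]$ bounds the change in each of the $n$ numbers $h(|\lambda|)$. Sorting two vectors does not increase their distance in the maximum norm, so the same bound holds for $h(\sigma_i)$. Since $\rho_k^p\le3h(\rho_k)$, this proves (3.6). □

We now combine Lemmas 3.1 and 3.3 in a weighted potential.

**Theorem 3.1.** *Suppose that Assumptions A1–A3 and (3.4) hold and $\varepsilon_k\to0$. For every sufficiently large $K$ there is a constant $C$ such that*

$$\sum_{k=K}^N\bar\rho_k^{\,p}\le C\Big(1+\sum_{k=K}^N\varphi(\varepsilon_k)\Big)\qquad\text{for all }N\ge K.\tag{3.8}$$

*Proof.* Put $\alpha_0=0$, and choose $\alpha_1,\dots,\alpha_n$ successively so that

$$\alpha_j\ge8M^3\alpha_{j-1},\qquad \alpha_j\ge(4/c_1)^3(D_j+6),$$

where $D_j=C_0W_j+12(C_0W_j)^p$ and $W_j=\sum_{i<j}\alpha_i$. Define $\Psi_k=\sum_{i=1}^n\alpha_ih(\sigma_i(E_k))$. We claim that, for large $k$,

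$$\Psi_{k+1}\le\Psi_k-6h(\rho_k)+\bar\rho_{k+1}^{\,p}+C\zeta_k.\tag{3.9}$$

Write $\sigma_i=\sigma_i(E_k)$ and $\sigma_i^+=\sigma_i(E_{k+1})$. We use the inequality $ab^{p-1}\le a^p+b^p$ with $a=C_0W_j(\bar\rho_k+\delta_k)$ and $b=\bar\rho_{k+1}$. Since $(\bar\rho_k+\delta_k)^p\le12(h(\rho_k)+\zeta_k)$, Lemma 3.3 gives

$$\sum_{1\le i<j}\alpha_i\big(h(\sigma_i^+)-h(\sigma_i)\big)\le D_j\big(h(\rho_k)+\zeta_k\big)+\bar\rho_{k+1}^{\,p}\qquad(1\le j\le n+1).\tag{3.10}$$

If $\delta_k\ge c_1\rho_k/4$, then $h(\rho_k)\le C\zeta_k$, and (3.10) with $j=n+1$ proves (3.9).

Otherwise $\sigma_1\ge\rho_k-\delta_k>c_1\rho_k/4$. Let $j$ be the largest index with $\sigma_j>c_1\rho_k/4$. Lemma 3.1(b) applies to every $i\ge j$, and with (3.5) it gives $h(\sigma_i^+)\le8M^3(h(\sigma_{i+1})+\delta_k^p)$. By the choice of the weights,

$$\sum_{i\ge j}\alpha_i\big(h(\sigma_i^+)-h(\sigma_i)\big)\le-\alpha_jh(\sigma_j)+C\delta_k^p\le-(D_j+6)h(\rho_k)+C\delta_k^p.$$

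Adding (3.10) proves (3.9).

Finally, we sum (3.9) and use $6h(\rho_k)\ge2\bar\rho_k^{\,p}$ and $\Psi_{N+1}\ge0$. This gives

$$\sum_{k=K}^N\bar\rho_k^{\,p}\le\Psi_K+1+C\sum_{k=K}^N\zeta_k.$$

Now (3.8) follows from (3.2) and the boundedness of $\{\delta_k\}$. □

## §4. MSR1 with a trust region

We next apply these estimates to the algorithm of Narushima [10], which for $q_k=0$ is that of Byrd et al. [2]. The predicted and actual reductions are

$$Pred_k=-g_k^Ts_k-\tfrac12s_k^TB_ks_k,\qquad Ared_k=f(x_k)-f(x_k+s_k).$$

The subproblem is to maximize the predicted reduction over $\|s\|\le\Delta_k$. Its approximate solution must be feasible and satisfy, for positive constants $\gamma_1$ and $\gamma_2$,

$$Pred_k\ge\gamma_1\|g_k\|\min\{\Delta_k,\ \gamma_2\|g_k\|/\|B_k\|\},\tag{4.1}$$

$$\|s_k\|<0.8\Delta_k\quad\Longrightarrow\quad B_ks_k=-g_k.\tag{4.2}$$

**Algorithm TRMSR1.**

*Step 0.* Choose $x_0$, a symmetric $B_0$, $\Delta_0>0$, $\xi\in(0,0.1)$ and $0<\tau_1<1<\tau_2$. Put $k=0$.

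*Step 1.* Compute $s_k$ with $\|s_k\|\le\Delta_k$, (4.1) and (4.2).

*Step 2.* Put $x_{k+1}=x_k+s_k$ if $Ared_k/Pred_k>\xi$, and $x_{k+1}=x_k$ otherwise.

*Step 3.* Put

$$\Delta_{k+1}=\begin{cases}\tau_2\Delta_k&\text{if }Ared_k/Pred_k>0.75\text{ and }\|s_k\|\ge0.8\Delta_k,\\ \tau_1\Delta_k&\text{if }Ared_k/Pred_k<0.1,\\ \Delta_k&\text{otherwise.}\end{cases}$$

*Step 4.* Compute $B_{k+1}$ from (1.2), whether or not the step was accepted. Increase $k$ by one and return to Step 1.

We consider runs that do not terminate.

**Assumption.**

**A4.** We have $x_k\to x_*$, and $g_k\ne0$ for all $k$.

**A5.** There is a constant $\gamma_3>0$ such that $Pred_k\ge\gamma_3\min\{\|g_k\|^2,\ s_k^TB_ks_k\}$ for all $k$.

Assumption A5 replaces the boundedness of $\{B_k\}$ assumed in [2, 10]. It follows from that boundedness and (4.1), because $Pred_k>0$ implies $\|g_k\|\Delta_k\ge\frac12s_k^TB_ks_k$. It also holds for arbitrary matrices, with $\gamma_3=1/2$, whenever $s_k^T(g_k+B_ks_k)\le0$. This covers every step with $(B_k+\mu I)s_k=-g_k$ and $\mu\ge0$, and every exact solution of the subproblem, on the whole space or on a subspace.

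**Lemma 4.1.** *Under Assumption A4, Algorithm TRMSR1 gives $\varepsilon_k\to0$.*

*Proof.* The accepted steps tend to zero, so we may suppose that infinitely many steps are rejected. The radius increases only at an accepted step, and then $\Delta_{k+1}\le1.25\tau_2|s_k|$. Given $t>0$, we therefore have $\Delta_{k+1}\le\max\{\Delta_k,t\}$ for all large $k$. Each rejection multiplies the radius by $\tau_1$, so the radius eventually enters $(0,t]$ and stays there. Hence $s_k\to0$. □

Put $e_k=\{2(f(x_k)-f(x_*))\}^{1/2}$. This sequence is nonincreasing. In the normalized variables, A1 and A4 give

$$e_k/\|x_k\|\to1,\qquad \|g_k\|/\|x_k\|\to1.\tag{4.3}$$

The next lemma verifies (3.4). The idea of comparing the radius with the error over a fixed number of iterations comes from [2].

**Lemma 4.2.** *Suppose that Assumptions A1–A5 hold for a run of Algorithm TRMSR1, and let $\rho_*=\min\{\gamma_3/200,\ 1/(10\tau_2)\}$. Then (3.4) holds. Moreover, for all large $k$ with $\rho_k\le\rho_*$,*

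$$e_{k+1}\le5(\rho_k+\delta_k)e_k,\qquad \varepsilon_k\le2e_k.\tag{4.4}$$

*Proof.* Let $k$ be large and $\rho_k\le\rho_*$. By Lemma 4.1 we have $\delta_k\le\rho_*$. Thus $\|E_ks_k\|\le2\rho_*\|s_k\|$ and $s_k^TB_ks_k\ge\frac12\|s_k\|^2$. Since $Pred_k>0$, it follows that

$$\|s_k\|\le4\|g_k\|.\tag{4.5}$$

Assumption A5 gives $Pred_k\ge\gamma_3\|s_k\|^2/16$, while (2.4) gives $|Ared_k-Pred_k|\le2\rho_*\|s_k\|^2$. Hence $Ared_k/Pred_k>0.75$, and the step is accepted.

If $|s_k|\ge0.8\Delta_k$, then $\Delta_{k+1}=\tau_2\Delta_k$. Otherwise $\Delta_{k+1}=\Delta_k$ and $B_ks_k=-g_k$, so that $g_{k+1}=\widehat r_k-q_k$. In this second case, (3.2), (4.3) and (4.5) give

$$e_{k+1}\le5(\rho_k+\delta_k)e_k\le e_k/\tau_2.$$

In either case $\Delta_k/e_k$ is multiplied by at least $\tau_2$. At an iteration with $\rho_k>\rho_*$, it is multiplied by at least $\tau_1$.

Choose $m\ge n$ with $\tau_2^{m-n+1}\tau_1^{n-1}\ge2$. By Lemma 3.2, $\Delta_{k+m}/e_{k+m}\ge2\Delta_k/e_k$ for all large $k$. Therefore $\Delta_k/e_k\to\infty$, and (4.5) excludes the first case for large $k$. This proves (3.4) and the first inequality of (4.4). The second follows from (4.3), since $\varepsilon_k=\max\{\|x_k\|,\|x_{k+1}\|\}$ at an accepted step. □

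We can now prove the main convergence theorem.

**Theorem 4.1.** *Suppose that Assumptions A1–A5 hold for a run of Algorithm TRMSR1.*

(i) *The sequence $\{x_k\}$ converges to $x_*$ $n$-step Q-superlinearly.*

(ii) *If (2.1) holds, then it converges Q-superlinearly. More precisely,*

$$\sum_k\left(\frac{\|x_{k+1}-x_*\|}{\|x_k-x_*\|}\right)^p<\infty.\tag{4.6}$$

*Proof.* By Lemma 3.2 with $m=n$, there are indices $j(k)\in\{k,\dots,k+n-1\}$ with $\rho_{j(k)}\to0$. Monotonicity and (4.4) give

$$e_{k+n}/e_k\le e_{j(k)+1}/e_{j(k)}\to0.$$

In view of (4.3), this proves (i).

For (ii), we apply Theorem 3.1 with a large $K$. If $\rho_k\le\rho_*$, then $\varphi(\varepsilon_k)\le\varphi(2e_k)$. If $\rho_k>\rho_*$, then, with finitely many exceptions, the term $C\varphi(\varepsilon_k)$ in (3.8) is at most $\bar\rho_k^{\,p}/2$ and can be absorbed in the left side. Hence (3.8) holds with $\varphi(2e_k)$ in place of $\varphi(\varepsilon_k)$.

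We also have $(e_{k+1}/e_k)^p\le C(\bar\rho_k^{\,p}+\varphi(2e_k))$. This follows from (4.4) and (3.2) if $\rho_k\le\rho_*$, and from $e_{k+1}\le e_k$ otherwise. Consequently,

$$\sum_{k=K}^{N-1}\Big(\frac{e_{k+1}}{e_k}\Big)^p\le C\Big(1+\sum_{k=K}^{N-1}\varphi(2e_k)\Big).\tag{4.7}$$

It remains to show that the right side is bounded.

The terms of (2.1) are nonincreasing, so $\varphi(m^{-m})\le C/m$. By (i), $2e_k\le2^{-k}$ for large $k$. For $m=\lfloor\sqrt k\rfloor$ we have $m^m\le2^k$, and therefore $\varphi(2e_k)\le C/\sqrt k$. The right side of (4.7) is thus at most $C\sqrt N$. The inequality of arithmetic and geometric means now gives

$$\Big(\frac{e_N}{e_K}\Big)^p\le\Big(\frac{C\sqrt N}{N-K}\Big)^{N-K}.$$

Since $p\le3$, we obtain $\log e_N\le-\frac16N\log N+O(N)$. For large $N$ and $m=\lfloor N/7\rfloor$, it follows that $2e_N\le N^{-N/7}\le m^{-m}$. Each $m$ arises from seven values of $N$, so (2.1) implies $\sum_N\varphi(2e_N)<\infty$. Now (4.7) and (4.3) prove (4.6). □

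In particular, the one-step conclusion of [10, Theorem 4.2] holds under the hypotheses used there for the $(n+1)$-step conclusion.

**Corollary 4.1.** *Suppose that $H$ is Lipschitz continuous, that $x_*$ is the only stationary point of $f$, and that $H(x_*)$ is positive definite. Consider a nonterminating run of Algorithm TRMSR1 in which $\{x_k\}$ and $\{B_k\}$ are bounded, $\|q_k\|\le C\varepsilon_k\|s_k\|$, and $|\widehat r_k^Ts_k|\ge c_1\|\widehat r_k\|\|s_k\|>0$ for all $k$. Then $x_k\to x_*$ Q-superlinearly.*

*Proof.* Under these hypotheses, [10, Theorem 4.1] states that $x_k\to x_*$. Hence A1–A5 hold with $\tau=0$ and linear moduli, and these satisfy (2.1). □

## §5. Examples showing exactness

Throughout this section $n\ge2$. We construct runs in which the matrix error builds up slowly in directions almost orthogonal to the steps, and then causes $n-1$ consecutive steps with only linear progress. As is usual for quasi-Newton counterexamples (see, for instance, [9]), we first construct the iteration data and then interpolate an objective function.

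In this section the constants $c$ and $C$, and those implicit in $O(\cdot)$, depend only on $n$. We take $0<d\le d_*$, where $d_*=d_*(n)$ is sufficiently small.

A *state* is a pair $(F,g)$ consisting of a symmetric matrix with $\|F\|\le1/20$ and a nonzero vector. It represents the matrix $B=(I-F)^{-1}$ and the step $s=-(I-F)g$. A *move* leads to a state

$$F^+=F\pm ww^T\quad(w\ne0),\qquad g^+=g+y.$$

Put $z=B^+s$. We use three types of moves.

- *Type 1:* $y=s$. Then $g^+=Fg$.
- *Type 2:* $y=(1+\beta)z$ with $|\beta|\le d$. Then $s^+=(F^+-F)g-\beta s$.
- *Type 3:* $y=z$. This is the special case $\beta=0$ of type 2.

A move is *$d$-admissible* if

$$|w^Tg|\ge c\|w\|\|g\|,\qquad \|F^+s\|\le Cd\|s\|,\qquad \|g^+\|\ge cd\|g\|.\tag{5.1}$$

Since $z-s=B^+F^+s$ and $g^+=Fg+y-s$, such a move satisfies

$$\|z-s\|+\|y-s\|\le Cd\|s\|,\qquad d^2\|g\|\le\|g^+\|\le\|g\|/10.\tag{5.2}$$

The identity $F^+s=-(I-F)Fg+(F^+-F)s$ shows that the second condition of (5.1) holds whenever

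$$\|Fg\|=O(d)\|g\|\quad\text{and}\quad\|F^+-F\|=O(d).\tag{5.3}$$

A *rest state* is one in which $F$ is positive semidefinite and $g$ is an eigenvector of $F$. We call the corresponding eigenvalue *axial* and the other $n-1$ eigenvalues *transverse*.

At a rest state with axial eigenvalue $\mu\ge2d$, we can *reset* that eigenvalue to any $\mu'\in(0,d]$ by a move with $w$ parallel to $g$. Type 1 gives $g^+=\mu g$, and type 3 gives $g^+=(\mu-\mu')(1-\mu')^{-1}g$. Both moves are $d$-admissible and end at a rest state.

**Lemma 5.1.** *Let $\pi\in\{1,2,3\}$ and $0\le\Lambda\le d^\pi/64$. Consider a rest state with axial eigenvalue at least $2d$ and transverse eigenvalues at most $1/40$. At most four $d$-admissible moves of type $\pi$ lead to a rest state with axial eigenvalue at least $2d$, in which a chosen transverse eigenvalue has increased by $\Lambda$ and the others are unchanged. For $\pi=1$, these moves also satisfy*

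$$s^T(z-y)\ge c\|s\|\|z-y\|.\tag{5.4}$$

*Proof.* Let $a=g/\|g\|$, and let $v\perp a$ be a unit eigenvector for the chosen eigenvalue $\lambda$. First reset the axial eigenvalue to $d$. All later changes of $F$ are positive semidefinite and of size $O(d)$, so the bound $\|F\|\le1/20$ is preserved.

*Case $\pi=3$.* Choose $t\in[0,d]$ with $2dt^2=\Lambda$, and add successively

$$d(a+tv)(a+tv)^T,\qquad d(a-tv)(a-tv)^T,\qquad d\,aa^T.$$

Throughout these moves $Fa=O(d)$. The formula for $s^+$ shows that $s$, and hence $g$, stays parallel to a vector $a+O(d)$. This gives (5.1). The total change is $3d\,aa^T+\Lambda vv^T$, and the final $s$ and $g$ are parallel to $a$.

*Case $\pi=2$.* Add $\frac\Lambda2(a+v)(a+v)^T$ and then $\frac\Lambda2(a-v)(a-v)^T$, each with $\beta=d$. Omit these two moves if $\Lambda=0$. Each gives $s^+=-d\,(s+O(d)\|s\|)$, so $s$ and $g$ again stay parallel to vectors $a+O(d)$, and (5.1) holds. Then add $d\,aa^T$ with $\beta=0$, as in the preceding case. The total change is $(d+\Lambda)aa^T+\Lambda vv^T$, and the final $g$ is parallel to $a$.

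*Case $\pi=1$.* We work in the invariant plane with basis $a,v$, and write column vectors as pairs. After the reset the matrix is $F_0=\operatorname{diag}(d,\lambda)$. For $0\le t\le d/(8(\lambda+d))$, put

$$m=t(\lambda+2d+4dt^2),\qquad b=2dt-\frac{dm}{d-mt}.$$

Then $t\le1/8$, $0\le m\le3d/8$ and $|b|\le d$. The three moves produce

$$F_1=F_0+d\,(1,2t)(1,2t)^T,\qquad F_2=F_1+\frac{(d,-m)(d,-m)^T}{d-mt},\qquad F_3=F_2+\frac{(d,-b)(d,-b)^T}{d}.$$

Direct calculation gives

$$F_0(1,0)=d\,(1,0),\qquad F_1(1,0)=2d\,(1,t),\qquad F_2(1,t)=(3d+2dt^2)(1,0).$$

The vectors $g$ belonging to $F_0,F_1,F_2,F_3$ are therefore parallel to $(1,0)$, $(1,0)$, $(1,t)$ and $(1,0)$. Conditions (5.3) and (5.1) follow.

The off-diagonal entry of $F_2$ is $b$, so $F_3$ is diagonal, and its first entry is at least $4d$. The increase of $\lambda$ is

$$4dt^2+\frac{m^2}{d-mt}+\frac{b^2}{d}.$$

This is continuous in $t$ and vanishes at $t=0$. At the largest allowed $t$ we have $m\ge d/8$, so the increase is at least $d/64$. Some $t$ therefore gives exactly $\Lambda$.

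Finally, (5.4) is clear for the reset. In the other three moves, $F^+-d\,aa^T$ is positive semidefinite and $(a^Ts)^2\ge\|s\|^2/2$. Hence

$$s^T(z-y)=s^T(B^+-I)s\ge s^TF^+s\ge d\|s\|^2/2,$$

and (5.4) follows from (5.2). □

The second lemma turns the accumulated error into $n-1$ slow steps.

**Lemma 5.2.** *Let $\pi\in\{1,3\}$. There are numbers $\lambda_1(d),\dots,\lambda_{n-1}(d)\in[0,1/40]$ with the following property. From every rest state with these transverse eigenvalues and axial eigenvalue at least $2d$, at most $n+2$ $d$-admissible moves of type $\pi$ lead to a rest state with axial eigenvalue $2d$ and all transverse eigenvalues zero. Each of the last $n-1$ moves satisfies $\|g^+\|\ge c\|g\|$.*

*Proof.* Let $v_1,\dots,v_n$ be an orthonormal basis. Put $w_0=v_1$ and $w_i=v_i+v_{i+1}$ for $1\le i<n$, and define

$$R_j=\frac1{320}\sum_{i=j+1}^{n-1}w_iw_i^T,\qquad \tilde w_j=(I-R_j)^{-1}w_j.$$

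Then $\|R_j\|\le1/80$, and for $0\le j\le n-2$,

$$R_{j+1}w_j=0,\qquad w_{j+1}^T\tilde w_j\ge1/2.\tag{5.5}$$

The kernel of $R_0$ is spanned by $a=n^{-1/2}\sum_i(-1)^{i-1}v_i$, and $a^Tw_0=a^T\tilde w_0=n^{-1/2}$.

We first define a positive semidefinite matrix $T$ with a unit eigenvector $b$ and a corresponding eigenvalue $\mu'\in(0,d]$.

- For $\pi=3$, take $T=R_0+d\,w_0w_0^T$, which is positive definite. Let $\mu'$ be its least eigenvalue, so that $\mu'\le a^TTa=d/n$. Then $R_0b=O(d)$, and we may take $b=a+O(d)$.
- For $\pi=1$, put $w'=2n^{-1/2}a-\tilde w_0$ and $T=R_0+d\,(\tilde w_0\tilde w_0^T+w'w'^T)$. Then $Ta=(2d/n)a$, and we take $b=a$ and $\mu'=2d/n$.

Let the $\lambda_i(d)$ be the remaining eigenvalues of $T$. Reset the axial eigenvalue of the given state to $\mu'$. All our definitions are invariant under orthogonal transformations, so we may now assume that $F=T$ and that $g$ is parallel to $b$.

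For $\pi=3$, subtract $d\,w_0w_0^T$. The new step is parallel to $w_0$. For $\pi=1$, subtract $d\,w'w'^T$ and then $d\,\tilde w_0\tilde w_0^T$. The new vectors $g$ are parallel to $a$ and then to $\tilde w_0$. These moves satisfy (5.3), and they are $d$-admissible because $a^Tw_0=a^Tw'=a^T\tilde w_0=n^{-1/2}$. For both types we have reached $F=R_0$ with $s$ parallel to $w_0$.

Suppose that $F=R_j$ and that $s$ is parallel to $w_j$, so that $g$ is parallel to $\tilde w_j$. If $j<n-2$, take $F^+=R_{j+1}$. By (5.5) we have $F^+s=0$. Thus $z=s$, the two types coincide, and

$$s^+=-\frac{w_{j+1}^Tg}{320}\,w_{j+1}.$$

By (5.5) again, the move is $d$-admissible and $\|g^+\|\ge c\|g\|$.

When $j=n-2$, take $F^+=d\,w_{n-1}w_{n-1}^T$. For either type, $g^+$ is parallel to $w_{n-1}$, and (5.5) gives $\|g^+\|\ge c\|g\|$ and admissibility. This is the required rest state. □

**Theorem 5.1.** *Let $n\ge2$. Let $\tau\ge0$ and the moduli $\omega,\chi$ be such that (2.1) fails. Then there are a strongly convex $f\in C^2(\mathbf R^n)$, with $x_*=0$ and $\|H(x)-I\|\le\omega(\|x\|)$, and a run of Algorithm TRMSR1 satisfying Assumptions A1–A5 with these $\tau,\omega,\chi$, such that*

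$$\limsup_{k\to\infty}\frac{\|x_{k+j}-x_*\|}{\|x_k-x_*\|}>0\qquad(j=1,\dots,n-1).\tag{5.6}$$

*In this run $\|B_k-I\|\le1/19$, every subproblem is solved exactly, and every step is accepted.*

*Proof.* If $\sum_k\chi(k^{-k})=\infty$, put $(\psi,\pi)=(\chi,1)$. Otherwise put $(\psi,\pi)=(\omega,p)$. In both cases $\sum_k\psi(k^{-k})^\pi=\infty$.

*Choice of the parameters.* Let $J=4(n+2)$, let $c_0>0$ be small in terms of $n$ and $\tau$, and put

$$a_m=\min\{d_*,\ c_0\psi((Jm)^{-Jm})\}.$$

This sequence is nonincreasing and tends to zero, and monotonicity gives $\sum_m a_m^\pi=\infty$. The series still diverges if we discard the terms with $a_m<m^{-2}$. Let $m_1<m_2<\cdots$ be the remaining indices, and put $d_\ell=a_{m_\ell}$.

*The sequence of states.* Start from a unit vector $g_0$ and $F_0=2d_1g_0g_0^T$. We proceed in stages. Stage $\ell$ is one application of Lemma 5.1 or Lemma 5.2 with $d=d_\ell$. We use moves of type $\pi$; when $\pi=2$, Lemma 5.2 is applied with type 3, which is a special case of type 2.

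Suppose that all transverse eigenvalues are zero at the beginning of a stage. From that stage on, choose $n-1$ consecutive finite groups of stages, each with $\sum d_\ell^\pi/64\ge1/40$. Let $\ell'$ be the stage that follows them. In the $i$th group, use Lemma 5.1 to raise the $i$th transverse eigenvalue to $\lambda_i(d_{\ell'})$. At stage $\ell'$, apply Lemma 5.2. The transverse eigenvalues are then zero again, and we repeat the procedure indefinitely. Since $\{d_\ell\}$ is nonincreasing, every stage $\ell$ begins with an axial eigenvalue of at least $2d_\ell$.

This defines $F_k,g_k,B_k,s_k,y_k,z_k$ for all $k$, and we put $q_k=z_k-y_k$. If move $k$ belongs to stage $\ell$, write $d(k)=d_\ell$. Each stage has at most $n+2$ moves, $\ell\le m_\ell$ and $d_\ell\ge m_\ell^{-2}$. By (5.2),

$$\|g_k\|\ge d_\ell^{\,2(n+2)\ell}\ge m_\ell^{-Jm_\ell}\ge4(Jm_\ell)^{-Jm_\ell}.$$

Consequently,

$$d(k)\le c_0\psi(\|g_k\|/4).\tag{5.7}$$

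*The objective function.* Put $x_k=-\sum_{j\ge k}s_j$, so that $x_{k+1}=x_k+s_k$ and $x_k\to0$. Since $g_k=-\sum_{j\ge k}y_j$, (5.2) gives

$$\|g_k-x_k\|\le Cd(k)\|g_k\|\le\|g_k\|/10.\tag{5.8}$$

By (5.2) and (5.8), the closed balls $U_k$ with center $x_k$ and radius $\|g_k\|/4$ are disjoint, and $\|x\|\ge\|g_k\|/2$ on $U_k$. Fix a smooth function $\Theta$ that equals $1$ near the origin and is supported in the unit ball. For numbers $b_k$ with $|b_k|\le Cd(k)\|g_k\|^2$, define

$$f(x)=\tfrac12\|x\|^2+\sum_k\Theta\!\left(\frac{4(x-x_k)}{\|g_k\|}\right)\big\{b_k+(g_k-x_k)^T(x-x_k)\big\}.\tag{5.9}$$

In the present proof we take $b_k=0$.

For $i=0,1,2$, the derivatives of order $i$ of the $k$th summand are bounded by $Cd(k)\|g_k\|^{2-i}$. Since $d(k)\to0$, the function $f$ is $C^2$ at the origin as well as elsewhere, with $g(0)=0$ and $H(0)=I$. Its gradient at $x_k$ is $g_k$. We have $\|H(x)-I\|\le Cd(k)\le1/20$ on $U_k$, and $H(x)=I$ outside these balls.

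In the case $(\psi,\pi)=(\chi,1)$ we have $y_k=s_k$ for all $k$, so $g_k=x_k$ and $f(x)=\frac12\|x\|^2$. By (5.2) and (5.7), $\|q_k\|\le\chi(\varepsilon_k)\|s_k\|$ for small $c_0$.

In the other case, (5.7) gives $\|H(x)-I\|\le\omega(\|x\|)$ for small $c_0$. If $p=3$, then $q_k=0$. If $p=2$, then $q_k=\nu_ky_k$ with $|\nu_k|\le2d(k)\le\tau\omega(\varepsilon_k)$, provided that $c_0\le\tau/2$. Thus A1, A2 and A4 hold in all cases.

*Verification of the algorithm.* Let $w$ be the vector of move $k$. The matrix

$$B_{k+1}-B_k=B_k(F_{k+1}-F_k)B_{k+1}$$

is symmetric and has rank one, so it equals $\alpha uu^T$ with $u=B_kw$ and $\alpha\ne0$. By (5.1),

$$|u^Ts_k|=|w^Tg_k|\ge c\|u\|\|s_k\|.$$

Since $\widehat r_k=\alpha(u^Ts_k)u$, both (1.2) and A3 follow.

Take $\Delta_0=2$. We have $\|s_k\|\le1.05$ and $\|B_k-I\|\le1/19$. Moreover,

$$Pred_k\ge\tfrac{10}{21}\|s_k\|^2,\qquad |Ared_k-Pred_k|\le\tfrac12\big(\tfrac1{19}+\tfrac1{20}\big)\|s_k\|^2.$$

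Every step is therefore accepted, and the radius never changes. The step $s_k=-B_k^{-1}g_k$ solves the subproblem exactly. It satisfies (4.2), A5, and (4.1) with the standard constants $\gamma_1=1/2$ and $\gamma_2=1$.

Finally, Lemma 5.2 is used infinitely often. Its last $n-1$ moves, together with (5.8), give (5.6). □

In Theorem 5.1 the vectors $q_k$ are chosen freely within Assumption A2. The failure also occurs for the specific formulas of Section 2.

**Theorem 5.2.** *Let $n\ge2$, let $\omega$ be a modulus, and let $\pi\in\{1,2,3\}$. In (2.2), fix either value of $\vartheta$. All runs of Algorithm TRMSR1 with rule (R$\pi$) that satisfy Assumptions A1 and A3–A5 converge Q-superlinearly if and only if (2.3) holds. If (2.3) fails, some such run on a strongly convex $C^2$ function satisfies (5.6).*

*Proof.* Sufficiency follows from Lemma 2.1 and Theorem 4.1. Suppose that (2.3) fails. For $\pi=3$, Theorem 5.1 with $\tau=0$ and $\chi=0$ gives a run with the classical secant condition.

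For $\pi=1,2$, repeat the construction of Theorem 5.1 with $\psi=\omega$, using type $\pi$ in Lemma 5.1 and type 3 in Lemma 5.2. For $\pi=2$, put $u_k=y_k$. For $\pi=1$, put $u_k=q_k$ if $q_k\ne0$ and $u_k=s_k$ otherwise; the angle condition of (R1) then follows from (5.4). In both cases $q_k$ is a multiple of $u_k$ and $s_k^Tu_k\ne0$. Hence (2.2) holds as soon as $\vartheta\eta_k=s_k^Tq_k$.

For the function (5.9),

$$\eta_k=2(b_k-b_{k+1})+(g_k-x_k+g_{k+1}-x_{k+1})^Ts_k.$$

We therefore choose

$$b_k=\frac12\sum_{j\ge k}\big\{\vartheta^{-1}q_j-(g_j-x_j)-(g_{j+1}-x_{j+1})\big\}^Ts_j.$$

By (5.2) and (5.8), $|b_k|\le Cd(k)\|g_k\|^2$, as required in (5.9). For small $c_0$, (5.7) again gives $\|H(x)-I\|\le\omega(\|x\|)$. The verification of the algorithm and of (5.6) is unchanged. □

For instance, let $\omega(t)=(\log(1/t))^{-\alpha}$ for small $t$, where $\alpha>0$. Then $\omega(k^{-k})=(k\log k)^{-\alpha}$. Table 1 gives the least $m$ such that all runs covered by Theorem 5.2 converge $m$-step Q-superlinearly.

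Table 1: Worst-case number of steps for a logarithmic modulus ($n\ge2$)

| Secant condition | $m=1$ | $m=n$ |
|---|---|---|
| Classical | $\alpha>1/3$ | $\alpha\le1/3$ |
| (2.2) with $u_k=y_k$ | $\alpha>1/2$ | $\alpha\le1/2$ |
| (2.2) with $u_k$ as in (R1) | $\alpha>1$ | $\alpha\le1$ |

## §6. Concluding remarks

Under Assumptions A1–A5, Algorithm TRMSR1 converges $n$-step Q-superlinearly. For $n\ge2$, condition (2.1) separates the classes of problems on which one step always suffices from those on which $n$ steps can be necessary. Necessity is a worst-case statement, and a particular run may converge Q-superlinearly even though (2.1) fails.

We have assumed convergence of the iterates and, as in [2, 10], the denominator condition at every iteration. Runs with infinitely many skipped updates are not covered. The example for rule (R1) uses specially chosen vectors $u_k$, so the exact exponent for other fixed choices, such as $u_k=s_k$, remains to be determined.

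## References

[1] N.T. An, Secant acceleration of DC iterations, arXiv:2612.00895, 2026.

[2] R.H. Byrd, H.F. Khalfan and R.B. Schnabel, Analysis of a symmetric rank-one trust region method, *SIAM Journal on Optimization*, **6** (1996), 1025–1039.

[3] R.H. Byrd and J. Nocedal, A tool for the analysis of quasi-Newton methods with application to unconstrained minimization, *SIAM Journal on Numerical Analysis*, **26** (1989), 727–739.

[4] A.R. Conn, N.I.M. Gould and Ph.L. Toint, Convergence of quasi-Newton matrices generated by the symmetric rank one update, *Mathematical Programming*, **50** (1991), 177–195.

[5] W. Huang, P.-A. Absil and K.A. Gallivan, A Riemannian symmetric rank-one trust-region method, *Mathematical Programming*, **150** (2015), 179–216.

[6] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed., Springer, 1976.

[7] H.F. Khalfan, R.H. Byrd and R.B. Schnabel, A theoretical and experimental study of the symmetric rank-one update, *SIAM Journal on Optimization*, **3** (1993), 1–24.

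[8] D.H. Li and M. Fukushima, A modified BFGS method and its global convergence in nonconvex minimization, *Journal of Computational and Applied Mathematics*, **129** (2001), 15–35.

[9] B. Liu, C. Li and Z. Wen, The minimum Q-order of BFGS with exact line search is one, arXiv:2609.00596, 2026.

[10] Y. Narushima, Symmetric rank-one method based on some modified secant conditions for unconstrained optimization, *SUT Journal of Mathematics*, **47** (2011), 25–43.

[11] P. Spellucci, A modified rank one update which converges Q-superlinearly, *Computational Optimization and Applications*, **19** (2001), 273–296.

[12] Z. Wei, G. Li and L. Qi, New quasi-Newton methods for unconstrained optimization problems, *Applied Mathematics and Computation*, **175** (2006), 1156–1188.

[13] H. Ye, D. Lin, Z. Zhang and X. Chang, Explicit superlinear convergence rates of the SR1 algorithm, arXiv:2105.07162, 2021.

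[14] J.Z. Zhang, N.Y. Deng and L.H. Chen, New quasi-Newton equation and related methods for unconstrained optimization, *Journal of Optimization Theory and Applications*, **102** (1999), 147–167.

[15] J. Zhang and C. Xu, Properties and numerical performance of quasi-Newton methods with modified quasi-Newton equations, *Journal of Computational and Applied Mathematics*, **137** (2001), 269–278.
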